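# Global Reconstruction of Second-Order Traffic using One Probe Vehicle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study state estimation for the nonlinear Aw–Rascle–Zhang (ARZ) model with relaxation, from the trajectory of one probe vehicle (PV). We assume a strictly decreasing equilibrium speed, a genuinely nonlinear pressure, and a state that stays bounded and away from vacuum. The observer is a chain of virtual vehicles following the PV. We prove that its continuum limit converges exponentially in $L^1$ to the true state on every bounded stretch behind the PV. This holds for entropy solutions of any amplitude and without the subcharacteristic condition, so stop-and-go waves with shocks are covered. For a finite chain, with rate-limited noisy data and model errors, the error bound is uniform in time. We also prove two lower bounds for arbitrary estimators using a PV at each end of a platoon. First, no noise-tolerant estimator has a better exponential rate. Second, if an invariant rectangle of the model contains an unstable equilibrium, the largest platoon that can be reconstructed at noise level $\delta$ has size of order $\log(1/\delta)$.

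## I. Introduction

Stop-and-go waves waste fuel and time, and a controller must locate them in order to damp them. Vehicles that report their trajectory are a cheap source of this information. The question is how much of the traffic they determine, and how many of them are needed.

For first-order models, Delle Monache et al. [2] reconstruct the density between moving sensors in finite time. Barreau, Selivanov and Johansson [1] introduced a dynamic observer between two PVs for the viscous Lighthill–Whitham–Richards model. Since waves travel backward relative to the vehicles, one design serves free, congested and mixed traffic. They prove convergence under matrix inequalities that restrict the PV spacing and the density range, and they name other models and robustness as future directions.

First-order models do not generate stop-and-go waves, whereas the ARZ model with relaxation does [3]–[6]. The closest convergence result we know for it is the fixed-sensor observer of Yu et al. [7]. It is proved for the linearization at a congested equilibrium, and a local extension to smooth solutions is indicated. Estimators that use PVs have been assessed on simulations and data [8], [9].

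For solutions with shocks, boundary stability is known for small solutions of $2\times2$ systems [10] and for large solutions of scalar laws coupled at the boundary [11]. These results concern convergence to a constant. An observer must converge to an unknown solution that may keep producing shocks forever. To our knowledge, no such global result was available for the ARZ model.

Under the assumptions of Section II, which exclude vacuum, we prove the following.

1. One PV reconstructs any bounded entropy solution on any bounded stretch behind it, with no smallness, stability or spacing condition (Theorems 1 and 2).
2. The errors due to noise, model mismatch and discretization are bounded uniformly in time, for inputs with bounded acceleration (Theorem 1).
3. The exponential rate is optimal. If an invariant rectangle contains an unstable equilibrium, the logarithmic relation between platoon size and noise is also optimal in order (Theorem 3).

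The proofs use several classical ideas: Lagrangian follow-the-leader approximations [5], [12], the exchange of the roles of time and space [13], approximate entropy inequalities [14], and discrete Oleinik estimates [15]. The Poisson averaging is in the spirit of Chernoff's $\sqrt n$ lemma [16]. The main point is that, when the vehicle label is the evolution variable, the ARZ system is a scalar conservation law with fading memory. A bound on the observer's acceleration then controls the coupling between the memory and the shocks, uniformly in time.

Section II presents the model and Section III the observer. Section IV proves convergence, and Section V proves the lower bounds. Three technical proofs are in the appendices.

**Notation:** Subscripts $v,w$ denote partial derivatives. We write $z^\pm=\max(\pm z,0)$, $|(v,w)|=|v|+|w|$ and $\|g\|_M=\int_0^M|g(m)|\,dm$. Differential inequalities hold in the sense of distributions.

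## II. Traffic Flow Model

The ARZ model for the density $\rho$ and the speed $v$ is

$$
\partial_t\rho+\partial_x(\rho v)=0,\qquad \partial_t(\rho w)+\partial_x(\rho vw)=\rho\,\frac{V(\rho)-v}{\tau},\qquad w=v+p(\rho), \tag{1}
$$

where $\tau>0$ is the relaxation time. Fix $0<\rho_{\min}<\rho_{\max}$. **Throughout the paper**, $p,V\in C^2([\rho_{\min},\rho_{\max}])$ satisfy

$$
p'>0,\qquad 2p'+\rho p''>0,\qquad V'<0 \tag{2}
$$

on this interval. Set

$$
\theta(\rho)=-V'(\rho)/p'(\rho),\qquad \alpha=\min\theta>0. \tag{3}
$$

The subcharacteristic condition is $\theta\le1$. Where it fails, equilibria are unstable and there are travelling waves with shocks [6]. We do not impose it.

Fix an interval $[v_{\min},v_{\max}]$ containing the range of $V$. Let $\mathcal K$ be the set of states $U=(v,w)$ with $v$ in this interval and $\rho\in[\rho_{\min},\rho_{\max}]$. A solution with values in $\mathcal K$ is called *physical*.

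Label the vehicles by $m$, with $\partial_xm=-\rho$ and $\partial_tm=\rho v$, and let $X(t,m)$ be their positions. The PV has label $0$ and trajectory $y(t)=X(t,0)$. The vehicles behind it have $m>0$. This bi-Lipschitz change of variables preserves weak solutions and entropy inequalities [17], and it turns (1) into

$$
\partial_mv+\partial_tS(U)=0,\qquad \partial_tw=R(U)/\tau . \tag{4}
$$

Here $S(v,w)=P(v-w)$ and $R(v,w)=F(v-w)-v$, where $P(-p(\rho))=1/\rho$ and $F(-p(\rho))=V(\rho)$. By (2), $P'>0$, $P''>0$ and $F'=\theta$.

The observer may leave $\mathcal K$ during its transient, so we extend the model. Extend $\log P'$ and $F$ affinely to $C^1$ functions on $\mathbb R$. Choose a compact interval $I$ containing $[v_{\min},v_{\max}]$ in its interior, and a smooth function $\chi$ equal to $1$ on $[v_{\min},v_{\max}]$ and to $0$ on $\partial I$. Choose $W=[w_-,w_+]$ so large that $\mathcal K\subset\mathcal B:=I\times W$ and $R(\cdot,w_-)>0>R(\cdot,w_+)$ on $I$. Define

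$$
G=-\chi(v)S_wR,\qquad H=G+S_wR .
$$

Then $H=0$ on $\mathcal K$. There are constants $a_\pm,\nu>0$ such that, on $\mathcal B$,

$$
a_-\le S_v\le a_+,\qquad S_{vv}\ge\nu,\qquad R_w\le-\alpha. \tag{5}
$$

By "the model" we mean $p$, $V$ and these choices, but not $\tau$.

Let $f(t,m)$ be a bounded function, representing an error in the acceleration law. An *entropy solution* is a measurable $U$ with values in $\mathcal B$ such that, for almost every $k\in\mathbb R$,

$$
\begin{gathered}
\partial_tw=R(U)/\tau+f,\\
\partial_m|v-k|+\partial_t|S(v,w)-S(k,w)|\le \operatorname{sgn}(v-k)\big[H(U)/\tau-S_w(k,w)\,\partial_tw\big].
\end{gathered} \tag{6}
$$

Taking $k$ on either side of $I$ gives $\partial_mv+\partial_tS(U)=H/\tau$. For physical solutions with $f=0$, (6) is Kruzhkov's condition [18] for (4), written with the usual ARZ entropies [19]. It then does not depend on the extension, since changing $P$ changes the entropy only by a $C^1$ function of $w$.

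A *platoon of size $M$* is an entropy solution on $(0,\infty)\times(0,M)$ with

$$
U\in C([0,\infty);L^1(0,M)),\qquad v\in C([0,M];L^1_{\rm loc}[0,\infty)).
$$

Its *head speed* is $u=v(\cdot,0)$. No bound on its total variation is assumed. The next result, proved in Appendix A, shows that on a whole road every vehicle leads a platoon and has bounded acceleration.

**Proposition 1.** *There is $A_*$, depending only on the model, with the following property. Every entropy solution on $(0,\infty)\times\mathbb R$ with $f=0$ satisfies $U\in C((0,\infty);L^1_{\rm loc}(\mathbb R))$, $v\in C(\mathbb R;L^1_{\rm loc}(0,\infty))$ and*

$$
\partial_tv(\cdot,m)\le A_*/\min(t,\tau)\quad\text{for every }m .
$$

*If it is physical, then $\dot y=v(\cdot,0)$.*

## III. Observer Design and Preliminaries

### A. Observer design

Fix $A\ge A_*$. An input $\hat u:[0,\infty)\to I$ is *admissible* if it is right-continuous and $\hat u(t)-At/\tau$ is nonincreasing. Downward jumps are allowed.

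Given a step $\ell>0$ and any guess $\hat w^0\in W$, the observer is, for $j\ge1$,

$$
\begin{cases}
S_v(\hat U_j)\,\dot{\hat v}_j=\dfrac{\hat v_{j-1}-\hat v_j}{\ell}+\dfrac{G(\hat U_j)}{\tau},\qquad \dot{\hat w}_j=\dfrac{R(\hat U_j)}{\tau},\\[2mm]
\hat v_0=\hat u,\qquad \hat U_j(0)=(\hat u(0),\hat w^0).
\end{cases} \tag{7}
$$

In $\mathcal K$ this is the follow-the-leader system of [12]. The vector field never points out of $\mathcal B$, so the solution is global and stays in $\mathcal B$. The estimate is $\hat U^\ell(t,m)=\hat U_{\lceil m/\ell\rceil}(t)$, and the error is $\varepsilon=U-\hat U^\ell$.

To return to the road, let $\hat s$ be the projection of $S(\hat U^\ell)$ onto $[1/\rho_{\max},1/\rho_{\min}]$. At the position $\hat X(t,m)=y(t)-\int_0^m\hat s$, we estimate the density by $\hat\rho=1/\hat s$ and the speed by $\hat v$. No density measurement and no vehicle count is used.

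*Remark 1.* Suppose $u$ is admissible and a raw measurement $\tilde u$, clipped to $I$, satisfies $|\tilde u-u|\le\delta$. The rate limiter $\hat u(t)=\inf_{0\le s\le t}[\tilde u(s)+A(t-s)/\tau]$, taken right-continuous, is admissible and also satisfies $|\hat u-u|\le\delta$.

### B. Preliminaries

Dividing $t,x,m,\ell$ by $\tau$ and multiplying $f$ by $\tau$ reduces everything to $\tau=1$. **We take $\tau=1$ in all lemmas and proofs.** Unless stated otherwise, $C$ depends only on the model and $A$.

If $\dot w=R(v,w)+f$ and $\dot{\tilde w}=R(\tilde v,\tilde w)$, with both states in $\mathcal B$, then (5) gives

$$
|w-\tilde w|(t)\le e^{-\alpha t}|w-\tilde w|(0)+\int_0^te^{-\alpha(t-s)}\big(C|v-\tilde v|+|f|\big)\,ds. \tag{8}
$$

The first lemma, a version of the classical invariance criterion, gives a condition on the data that keeps a solution physical. It is proved in Appendix B.

**Lemma 1 (Invariant rectangle).** *Let $\rho_{\min}\le\rho_1<\rho_2\le\rho_{\max}$ satisfy*

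$$
(V+p)(\rho_1)\le(V+p)(\rho)\le(V+p)(\rho_2)\quad\text{for all }\rho\in[\rho_1,\rho_2]. \tag{9}
$$

*Then $\mathcal R=[V(\rho_2),V(\rho_1)]\times[(V+p)(\rho_1),(V+p)(\rho_2)]$ lies in $\mathcal K$. A platoon with $f=0$ that starts in $\mathcal R$ and has head speed in $[V(\rho_2),V(\rho_1)]$ stays in $\mathcal R$. So does an entropy solution in $C([0,\infty);L^1_{\rm loc}(\mathbb R))$ with $f=0$ that starts in $\mathcal R$.*

Since $(V+p)'=(1-\theta)p'$, condition (9) allows an unstable band inside $(\rho_1,\rho_2)$.

**Lemma 2 (Bounded acceleration).** *There is $A_0>0$, depending only on the model, with the following property. Let $\hat u\in C^1$ have values in $I$ and $\dot{\hat u}\le B$, where $B\ge A_0$. Let $\hat w_j$ be any $C^1$ functions with values in $W$ and $|\dot{\hat w}_j|\le\max_{\mathcal B}|R|$. Let $\hat v_j$ solve the first equation of (7) with $\hat v_j(0)=\hat u(0)$. Then $\dot{\hat v}_j\le B$. If $\ell\nu B\le2$, then also $\dot{\hat v}_j\le\max\{A_0,4/(\nu j\ell)\}$.*

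*Proof.* As before, $\hat v_j\in I$. Put $q_j=\dot{\hat v}_j$. Differentiation gives

$$
S_v\dot q_j\le(q_{j-1}-q_j)/\ell-\nu q_j^2+C_0(1+|q_j|),
$$

where $C_0$ depends only on the model. Choose $A_0\ge\max_{\mathcal B}|G|/a_-$ such that $C_0(1+q)\le\nu q^2/2$ for $q\ge A_0$. Then $q_j(0)\le A_0$ for $j\ge1$.

Fix $T$, and set $b_0=B$ and $b_j=\max\{A_0,\max_{[0,T]}q_j\}$. If $b_j>A_0$, the maximum is reached at a positive time, where $\dot q_j\ge0$. Hence $b_j+\ell\nu b_j^2/2\le b_{j-1}$. It follows that $(b_j)$ is nonincreasing, which is the first claim. If $b_j>A_0$ and $\ell\nu B\le2$, then for $1\le i\le j$,

$$
\frac1{b_i}-\frac1{b_{i-1}}\ge\frac{\ell\nu/2}{1+\ell\nu b_i/2}\ge\frac{\ell\nu}4 .
$$

Summing proves the second claim. ∎

Appendix A takes $A_*=\max\{A_0,4a_+/\nu\}$, so Lemma 2 applies with $B=A$. We then have $|\dot{\hat v}_j|\le2A-\dot{\hat v}_j$ and, by (7), $\hat v_{j-1}-\hat v_j\le C\ell$. Since $\hat v_j\in I$, for all $t$, $j$ and $J$,

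$$
\int_t^{t+1}|\dot{\hat v}_j|\le C,\qquad |\hat v_j-\hat v_{j-1}|\le C\ell(1+|\dot{\hat v}_j|),\qquad \sum_{j=1}^J|\hat v_j-\hat v_{j-1}|\le C(1+J\ell). \tag{10}
$$

The first bound also holds for a smooth input $\hat v_0$. Mollifying to the right approximates any admissible input pointwise by smooth admissible inputs, and the solutions of (7) converge locally uniformly. Thus $\dot{\hat v}_j\le A$ and (10) hold for $j\ge1$ with every admissible input.

**Lemma 3 (Continuum limit).** *Let $\hat u$ be admissible and let $w^0:[0,\infty)\to W$ be a step function. Start (7) from $\hat w_j(0)=w^0(j\ell)$. Every sequence $\ell\to0$ has a subsequence such that, for all $T$ and $M$:*

- *$\hat U^\ell\to U$ in $C([0,T];L^1(0,M))$;*
- *$\hat v^\ell(\cdot,m)\to v(\cdot,m)$ in $L^1(0,T)$, uniformly for $m\le M$.*

*The limit is a platoon of every size, with $f=0$, head speed $\hat u$ and initial state $(\hat u(0),w^0)$. It satisfies*

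$$
\partial_tv\le A,\qquad \int_t^{t+1}|v(s,m)-v(s,m')|\,ds\le C|m-m'|. \tag{11}
$$

The proof is in Appendix C.

**Lemma 4 (Moving level).** *Let $U$ be an entropy solution and let $k=k(t)$ be $C^1$. Set $\varsigma=1$ where $v>k$ and $\varsigma=-1$ elsewhere. Then*

$$
\partial_m|v-k|+\partial_t|S(v,w)-S(k,w)|\le\varsigma\big[H(U)-S_v(k,w)\dot k-S_w(k,w)\partial_tw\big].
$$

*Proof.* For almost every $c>0$, the set $\{v=k+c\}$ is null and (6) holds at all the levels $k_i=k(i/n)+c$, with $i,n$ integers. Let $\varphi\ge0$ be a test function. Test (6) at level $k_i$ with $\varphi\psi_i$, where $\psi_i(t)=(1-|nt-i|)^+$, and sum over $i$. On $[i/n,(i+1)/n]$, the terms containing derivatives of the $\psi_i$ add up to

$$
n\varphi\,\big(|S(v,w)-S(k_{i+1},w)|-|S(v,w)-S(k_i,w)|\big).
$$

This is bounded and tends almost everywhere to $-\varphi\operatorname{sgn}(v-k-c)S_v(k+c,w)\dot k$. By dominated convergence, we may let $n\to\infty$ and then $c\downarrow0$ in all terms. ∎

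## IV. Convergence of the Observer

### A. Stability analysis

**Theorem 1.** *Assume (2). There is $C$, depending only on the model and $A$, with the following property. Let $\mu\in[\alpha/2,\alpha)$ and $\kappa=C/(\alpha-\mu)$. For every $\tau>0$, every platoon of size $M$, every admissible input, every $\ell=M/J$ with $J\in\mathbb N$, and every $t\ge0$,*

$$
\|\varepsilon(t)\|_M\le\kappa^2e^{\kappa M/\tau}\Big[e^{-\mu t/\tau}\|\varepsilon(0)\|_M+\sqrt{\tau\ell}+\int_0^te^{-\mu(t-s)/\tau}\big(|u-\hat u|(s)+\|f(s)\|_M\big)ds\Big]. \tag{12}
$$

*As $J\to\infty$, $\hat U^\ell$ converges to the unique platoon $\hat U^0$ with $f=0$, head speed $\hat u$ and initial state $(\hat u(0),\hat w^0)$. This continuum observer satisfies (12) with $\ell=0$.*

The proof compares vehicle $m$ with an average of virtual vehicles, chosen so that the coupling terms of the chain cancel. Let $U$ be an entropy solution and let $\hat U_j$ be as in Lemma 2. Set $\hat v_j=\hat u$ for $j\le0$. For $j\le J$ and $0\le m\le M=J\ell$, define the Poisson weights

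$$
\pi_j(m)=e^{-n}\frac{n^{J-j}}{(J-j)!},\qquad n=\frac{M-m}{\ell},
$$

and put $\pi_{J+1}=0$. They satisfy

$$
\sum_j\pi_j=1,\qquad \pi_J(M)=1,\qquad \pi_j'=\frac{\pi_j-\pi_{j+1}}\ell,\qquad \sum_j\pi_j(m)(j\ell-m)^2\le\ell M. \tag{13}
$$

Define

$$
E_j=|v-\hat v_j|,\qquad Q_j=|S(v,w)-S(\hat v_j,w)|,\qquad E=\sum_j\pi_jE_j,\qquad Q=\sum_j\pi_jQ_j .
$$

By (5), $a_-E\le Q\le a_+E$. Finally, let $r_j=|w-\hat w_j|$ for $j\ge1$ and $r_j=1$ for $j\le0$.

**Lemma 5.** *With $C$ depending only on the model,*

$$
\partial_mE+\partial_tQ\le C\Big(E+|f|+\sum_j\pi_j(1+|\dot{\hat v}_j|)\,r_j\Big). \tag{14}
$$

*Proof.* Apply Lemma 4 with $k=\hat v_j$. For $j\ge1$, the first equation of (7) reads

$$
H(\hat U_j)-S_v(\hat U_j)\dot{\hat v}_j-S_w(\hat U_j)R(\hat U_j)=(\hat v_j-\hat v_{j-1})/\ell .
$$

The functions $H,S_v,S_w,R$ are Lipschitz on $\mathcal B$. So the bracket in Lemma 4 differs from this expression by at most $C(E_j+|f|+(1+|\dot{\hat v}_j|)r_j)$. Moreover,

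$$
\varsigma(\hat v_j-\hat v_{j-1})=\varsigma(v-\hat v_{j-1})-E_j\le E_{j-1}-E_j .
$$

Therefore

$$
\partial_mE_j+\partial_tQ_j\le(E_{j-1}-E_j)/\ell+C\big(E_j+|f|+(1+|\dot{\hat v}_j|)r_j\big).
$$

For $j\le0$ this follows directly from Lemma 4, because $E_{j-1}=E_j$ and $r_j=1$. Multiply by $\pi_j$ and sum. By (13), $\sum_j\pi_j'E_j+\sum_j\pi_j(E_{j-1}-E_j)/\ell=0$. ∎

**Lemma 6.** *Let $U$ be a platoon of size $M=J\ell$, and let $\hat U_j$ solve (7) with a smooth admissible input. Let $0\le\mu<\alpha$. Let $\phi\ge0$ be Lipschitz on $[0,T]\times[0,M]$, with*

$$
e^{-\mu t}\phi\ \text{ nonincreasing in }t,\qquad E\,\partial_m\phi+Q\,\partial_t\phi\le\mu a_+\phi E. \tag{15}
$$

*Set $\Lambda=\sup_{j,m}\int_0^T\phi\,(1+|\dot{\hat v}_j|)\,dt$. Then, with $\kappa=C/(\alpha-\mu)$,*

$$
\begin{aligned}
&\int_0^T(\phi E)(t,M)\,dt+\int_0^M(\phi E)(T,m)\,dm\\
&\qquad\le\kappa e^{\kappa M}\Big[\|(\phi\varepsilon)(0)\|_M+\int_0^T\big(\phi(t,0)|u-\hat u|+\|\phi f\|_M\big)dt+\Lambda\sqrt\ell\Big].
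\end{aligned} \tag{16}
$$

*It suffices that $U$ be such a solution near the support of $\phi$.*

*Proof.* The Lyapunov functional is $\mathcal V(m)=\int_0^T\phi E\,dt$. For $s\le t$ we have $\phi(t,m)\le e^{\mu(t-s)}\phi(s,m)$, and (10) gives

$$
\int_s^\infty e^{-(\alpha-\mu)(t-s)}(1+|\dot{\hat v}_j(t)|)\,dt\le\frac C{\alpha-\mu}.
$$

By (8) and Fubini's theorem, for $j\ge1$ and almost every $m$,

$$
\int_0^T\phi\,(1+|\dot{\hat v}_j|)\,r_j\,dt\le\frac C{\alpha-\mu}\Big[|\phi\varepsilon|(0,m)+\int_0^T\phi\,(E_j+|f|)\,dt\Big].
$$

Multiply (14) by $\phi$ and integrate in $t$. The boundary terms exist by the continuity properties of a platoon, and $E(0,m)\le|\varepsilon(0,m)|$. Using (15), we obtain

$$
\mathcal V'+a_-(\phi E)(T,m)\le\frac C{\alpha-\mu}\Big[\mathcal V+|\phi\varepsilon|(0,m)+\int_0^T\phi|f|\,dt\Big]+C\Lambda\sum_{j\le0}\pi_j(m).
$$

By (13) and Chebyshev's inequality, the last sum is at most $\min(1,\ell M/m^2)$. Its integral is therefore at most $2\sqrt{\ell M}$. By the second bound in (10),

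$$
\mathcal V(0)\le\int_0^T\phi(t,0)|u-\hat u|\,dt+C\Lambda\sum_{j\ge1}\pi_j(0)\,j\ell,
$$

and this last sum is at most $\sqrt{\ell M}$ by (13). Gronwall's lemma in $m$ and the bound $\sqrt M\le e^M$ give (16). ∎

*Proof of Theorem 1.* By the approximation described after (10), we may assume that $\hat u$ is smooth. Let $N(t)$ be the bracket in (12). The weight $\phi=e^{\mu(t-T)}$ satisfies (15), and $\Lambda\le C$ by (10). Lemma 6 gives

$$
\|E(T)\|_M\le C\kappa e^{\kappa M}N(T).
$$

We now remove the averaging. With $j(m)=\lceil m/\ell\rceil$,

$$
|v-\hat v_{j(m)}|\le E+\sum_j\pi_j(m)\,|\hat v_j-\hat v_{j(m)}| .
$$

The jump $|\hat v_i-\hat v_{i-1}|$ contributes to $|\hat v_j-\hat v_{j(m)}|$ only if $i$ lies between $j$ and $j(m)$. This forces $|i\ell-m|\le\max(\ell,|j\ell-m|)$. By (13) and $\ell\le M$, the total weight of such $j$ is at most $\min\{1,\ell M/(i\ell-m)^2\}$, whose integral in $m$ is at most $4\sqrt{\ell M}$. The third bound in (10) then gives

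$$
\|(v-\hat v^\ell)(T)\|_M\le\|E(T)\|_M+C(1+M)\sqrt{\ell M}.
$$

After enlarging the constant in $\kappa$, the right-hand side is at most $\kappa e^{\kappa M}N(T)$. Insert this bound in (8), integrated over $m$. Since $N(s)\le e^{\mu(t-s)}N(t)$ for $s\le t$, the error in $w$ obeys the same bound with one more factor $C/(\alpha-\mu)$. This proves (12).

Lemma 3 provides a platoon with $f=0$ and the observer's own data. For any such platoon, the bracket in (12) reduces to $\sqrt\ell$. Hence this platoon is unique and the whole sequence converges to it. Letting $J\to\infty$ in (12) proves the last claim. ∎

*Remark 2.* Without relaxation, or if $V$ is constant on an interval of densities, no observer can converge. In those cases there are nonconstant density profiles that translate at a common speed, and rearranging them between two PVs changes no measurement.

### B. Reconstruction on the road and behavior in the stiff case

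**Theorem 2.** *Assume (2) and let $0<\mu<\alpha$. There are $K,\lambda>0$, depending only on the model and $\mu$, with the following property. Let $\tau>0$, let $(\rho,v)$ be any physical entropy solution of (1) on $(0,\infty)\times\mathbb R$, and let $y$ be the trajectory of any vehicle. Start the continuum observer at time $\tau$ with input $\dot y$. Then, for all $D>0$ and $t\ge\tau$,*

$$
\int_{y(t)-D}^{y(t)}\big(|\rho-\hat\rho|+|v-\hat v|\big)(t,x)\,dx\le K\tau\exp\frac{\lambda D-\mu t}{\tau}. \tag{17}
$$

*Proof.* We may assume $\mu\ge\alpha/2$. Take $A=A_*$ and $M=\rho_{\max}D$. By Proposition 1, the solution is a platoon from time $1$ on, and its head speed $\dot y$ is admissible. The initial error is at most $CM$, so Theorem 1 gives

$$
\|\varepsilon(t)\|_M\le CM\kappa^2e^{\kappa M-\mu t}.
$$

For $x\in[y(t)-D,y(t)]$, define $n,\hat n\in[0,M]$ by $X(t,n)=x=\hat X(t,\hat n)$. Then

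$$
|n-\hat n|\le h:=\rho_{\max}\max_{[0,M]}|X-\hat X|\le C\|\varepsilon(t)\|_M .
$$

By (8) and (10), $|\hat w_j-\hat w_{j-1}|\le C\ell$ for $j\ge2$. Together with (10), this bounds the variation of $\hat U^0(t,\cdot)$ on $[0,M]$ by $C(1+M)$. Changing variables from $x$ to $n$,

$$
\int|U(t,n)-\hat U^0(t,\hat n)|\,dx\le\frac{\|\varepsilon(t)\|_M+2h\,C(1+M)}{\rho_{\min}}\le C(1+M)\|\varepsilon(t)\|_M .
$$

The true and estimated densities are given by the same Lipschitz function of the state. Absorbing the polynomial factors into the exponential gives (17). ∎

Theorem 2 has four consequences.

1. **Any spacing suffices.** Two PVs initially at distance $d$ stay within $D=d\rho_{\max}/\rho_{\min}$, because the mass between them is conserved.
2. **One PV determines a ring road.** Apply (17) to a periodic solution, with $D$ equal to the period.
3. **The reconstructed region grows linearly.** The error tends to zero on $[y(t)-ct,y(t)]$ whenever $0<c<\mu/\lambda$.
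4. **Convergence takes finite time in the stiff limit.** For $t>\lambda D/\mu$, the error is exponentially small in $1/\tau$. This parallels the inviscid limit in [1]. It does not require the solutions themselves to converge as $\tau\to0$.

## V. Optimality and Discussion

We now allow any estimator and give it more data. The *record* of a platoon is the signal $(X/\tau,v,w)$ at both ends $m=0$ and $m=M$. It is well defined for the platoons constructed below. Two records are *$\delta$-close on $[0,T]$* if the $L^1$ norm of their difference is at most $\delta\tau$ on every subinterval of length at most $\tau$.

**Theorem 3.** *Assume (2). The platoons in this statement are physical, have size $M$, and have $f=0$ and admissible head speeds.*

*(a) Fix $M,\tau>0$ and $\mu>\alpha$. There is $c>0$ such that, for all $T,\delta>0$, there are two platoons with $\delta$-close records on $[0,T]$ and*

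$$
\|U_1(T)-U_2(T)\|_M\ge c\,e^{-\mu T/\tau}.
$$

*(b) Assume also that (9) holds and that $\theta(\bar\rho)>1$ for some $\bar\rho\in(\rho_1,\rho_2)$. There are $c,C,\delta_0>0$, independent of $\tau$, $M$ and $\delta$, with the following property. If $\delta\le\delta_0$ and $M\ge C\tau\log(1/\delta)$, then for arbitrarily large $T$ there are two platoons with $\delta$-close records on $[0,T]$ and*

$$
\|U_1(T)-U_2(T)\|_M\ge c\,\tau .
$$

At noise level $\delta$, both platoons can produce the same data. Every estimator then errs by at least half their distance on one of them.

By (a), no estimator satisfies $\|\varepsilon(T)\|_M\le Ke^{-\mu T/\tau}+\omega(\delta)$ with $\mu>\alpha$ and $\omega(0^+)=0$. Theorem 1 achieves this for every $\mu<\alpha$.

For (b), suppose an admissible input is $\delta$-close to $u$, and take $f=0$ and $\ell=0$. Theorem 1 bounds the asymptotic error by $C\tau\delta e^{\kappa M/\tau}$. This is at most $C\tau\sqrt\delta$ when $M\le\frac{\tau}{2\kappa}\log(1/\delta)$. So, under the assumptions of (b), the largest platoon that can be reconstructed has size of order $\tau\log(1/\delta)$.

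In both proofs, $\bar U=(\bar v,\bar w)$ is the equilibrium of density $\bar\rho$.

### A. Proof of Theorem 3(a)

Choose an interior density $\bar\rho$ with $\theta(\bar\rho)<\mu$. Divide $[M/3,2M/3]$ into an even number of intervals of length $h$. Let $w^0=\bar w+\eta$ on every second interval and $w^0=\bar w$ elsewhere. Let $U$ be given by Lemma 3 with $\hat u=\bar v$.

We first bound the approximating chain. Let $b_j$ be the maximum of $|\hat v_j-\bar v|$ on an arbitrary interval $[0,T']$. By (8), $|\hat w_j-\bar w|\le\eta+Cb_j$ there. Evaluating (7) at a maximum point and using $G(\bar U)=0$ gives

$$
b_j\le b_{j-1}+C\ell(b_j+\eta),\qquad b_0=0 .
$$

Hence $|U-\bar U|\le Ce^{CM}\eta$ for $m\le2M$ and all times. Fix $\eta>0$, independent of $h$, so small that this ball around $\bar U$ lies in $\mathcal K$ and $-R_w\le\mu$ on it.

Take $U_1=U$ and $U_2(t,m)=U(t,m+h)$, with positions $X(t,m)$ and $X(t,m+h)$. The positions differ by at most $h/\rho_{\min}$. At both ends the initial values of $w$ agree. By (11) and (8), the records are $Ch$-close.

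The difference $g=w_2-w_1$ solves $\partial_tg=-\vartheta g+O(|v_2-v_1|)$ with $\alpha\le\vartheta\le\mu$. By (11),

$$
|g(T,m)|\ge e^{-\mu T}|g(0,m)|-Ch .
$$

Now $|g(0,\cdot)|=\eta$ on a set of measure $M/3$. Taking $h$ small proves the claim with $c=M\eta/6$. ∎

### B. Proof of Theorem 3(b)

Here the constants may also depend on $\bar\rho$, $\rho_1$ and $\rho_2$.

*Step 1: a travelling wave faster than the characteristics.* Put $\bar z=-p(\bar\rho)$ and $\bar a=P'(\bar z)$. Since $\theta(\bar\rho)>1$, we can choose

$$
\bar a/\theta(\bar\rho)<\sigma<\sigma_1<\bar a .
$$

Let $z(\xi)$ solve

$$
(P'(z)-\sigma)\,z'=\sigma\big(F(z)-F(\bar z)\big)-\big(P(z)-P(\bar z)\big).
$$

Set $v^*=\bar v+(P(z)-P(\bar z))/\sigma$, $w^*=v^*-z$ and $\Phi=(v^*,w^*)$. Substitution shows that $\Phi(t-\sigma m)$ is a classical solution of (4).

The rest point $\bar z$ is repelling, with exponent $2\beta=(\sigma\theta(\bar\rho)-\bar a)/(\bar a-\sigma)>0$. Take the increasing orbit that leaves it, translated so that $v^*(0)=\bar v+\eta$. Fix $\eta\le A$ so small that, for all $\xi\le0$, the state $\Phi(\xi)$ is interior to $\mathcal K$ and

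$$
S_v(k,w^*(\xi))\ge\sigma_1\quad\text{whenever }|k-\bar v|\le\eta. \tag{18}
$$

We also have $|\Phi(\xi)-\bar U|+|\Phi'(\xi)|\le Ce^{\beta\xi}$ for $\xi\le0$.

*Step 2: a small manoeuvre of the PV.* Let $L$ be large, and let $\Gamma\ge1$ be a constant to be chosen. Set

$$
M_1=\frac L{\sigma_1-\sigma},\qquad T_1=\Gamma L,\qquad T_2=T_1+\sigma_1M_1,\qquad U^*(t,m)=\Phi(t-\sigma m-T_1-L).
$$

The argument of $\Phi$ is nonpositive when $0\le m\le M_1$ and $t\le T_1+\sigma_1m$. At $m=M_1$ it equals $t-T_2$.

Let $\zeta$ be a smooth cutoff with values in $[0,1]$, supported in $(0,T_1+1)$, equal to $1$ on $[1,T_1]$, and with $|\zeta'|\le2$. Define

$$
\hat u(t)=\bar v+\zeta(t)\big(v^*(t-T_1-L)-\bar v\big).
$$

Then

$$
\sup|\hat u-\bar v|+\sup|\dot{\hat u}|+\int_0^\infty|\hat u-\bar v|\,dt\le Ce^{-\beta L}. \tag{19}
$$

For large $L$ this input is admissible and takes values in $[V(\rho_2),V(\rho_1)]$. Run (7) from $\bar U$ with $\ell=M_1/J$, and let $U$ be a limit given by Lemma 3. By Lemma 1, $U$ is physical.

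*Step 3: the manoeuvre is amplified.* We claim that, for all small $\ell$, we have $|\hat v_j(t)-\bar v|>\eta/2$ for some $1\le j\le J$ and $t\le T_2$.

Suppose not. Apply Lemma 6 to $U^*$ on $[0,T_2]\times[0,M_1]$, with $\mu=0$ and

$$
\phi=\min\{1,(T_1+\sigma_1m-t)^+\}.
$$

By (18) and (19), $Q\ge\sigma_1E$ on the support of $\phi$, so (15) holds. The initial error is $O(e^{-\beta T_1})$. On $[0,T_1]$, the input error is supported in $[0,1]$ and is also $O(e^{-\beta T_1})$. Thus

$$
0<\int_{-1}^0|\xi|\,\big(v^*(\xi)-\bar v-\eta/2\big)^+d\xi\le Ce^{CM_1}\big(e^{-\beta T_1}+T_2\sqrt\ell\big),
$$

with $C$ independent of $\Gamma$, $L$ and $\ell$. Fix $\Gamma$ so that $CM_1-\beta T_1\le-L$. The inequality then fails for large $L$ and small $\ell$, which proves the claim.

Now use $\dot{\hat v}_j\le A$ and $\hat v_j(0)=\bar v$. We go backward in time from a positive deviation, or forward from a negative one. This gives an interval of length $\eta/(2A)$ in $[0,T_2+1]$ on which $\int|\hat v_j-\bar v|\,dt\ge\eta^2/(8A)$.

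By Lemma 3, the same holds for $v(\cdot,m^*)$ with some $m^*\le M_1$. By (11), half of this bound persists on a fixed-length interval of labels to the right of $m^*$. Fubini's theorem yields $T\le T_2+1$ such that

$$
\|U(T)-\bar U\|_{M_1+1}\ge c,
$$

with $c>0$ independent of $L$.

*Step 4: the records.* Apply Lemma 6 to the constant platoon $\bar U$, with $\mu=0$ and $\phi=\min\{1,(a_-m-t)^+\}$. The right-hand side of (16) is $O(\sqrt\ell)$ on bounded domains. Therefore $v(t,m)=\bar v$ for $t<a_-m$.

If $M\ge\max\{M_1+1,(T_2+1)/a_-\}$, the record at $m=M$ thus equals that of $\bar U$ on $[0,T]$. By (19) and (8), the records at $m=0$ differ by at most $Ce^{-\beta L}$. Choose $L=\beta^{-1}\log(C/\delta)$. The condition on $M$ then follows from $M\ge C\log(1/\delta)$, with a larger $C$.

Take $U_1=U$ and $U_2=\bar U$. Delaying the manoeuvre makes $T$ arbitrarily large. ∎

## VI. Conclusion

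Under (2), one PV asymptotically determines any bounded, vacuum-free ARZ entropy solution behind it, including unstable flows with shocks. A chain of virtual followers performs the reconstruction, and its continuum limit attains every exponential rate below the optimal value $\alpha/\tau$. Exact data impose no spacing condition. Under the instability assumptions of Theorem 3(b), noise imposes a logarithmic one on every estimator that uses the two bounding PVs.

The constants $\kappa$ and $\lambda$ have not been optimized, and the logarithmic law is sharp only in order. Vacuum and ramps are not covered. We do not know whether the factor $e^{\kappa M/\tau}$ in the noise gain can be removed for all solutions when $\theta\le1$.

## Appendix A. Proof of Proposition 1

We use only Lemmas 2 and 5, whose proofs do not rely on this proposition.

Let $m_0<m_1$ be Lebesgue points of $m\mapsto v(\cdot,m)\in L^1(0,T)$ for every integer $T$. Translate them to $0$ and $M$. Given $T$ and $\eta>0$, choose a smooth $I$-valued $\hat u$ with bounded derivative and $\int_0^T|v(t,0)-\hat u|\,dt\le\eta$.

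For almost every $m$, the function $w(\cdot,m)$ is Lipschitz with constant $\max_{\mathcal B}|R|$. Extend it as a constant to $t<0$ and mollify in $(t,m)$. This gives smooth $W$-valued functions $w^n$ with the same Lipschitz bound in $t$ and with

$$
\omega_n=\int_0^M\max_{[0,T]}|w-w^n|\,dm\to0 .
$$

Solve the first equation of (7) with $\ell=M/J$ and the prescribed functions $\hat w_j=w^n(\cdot,j\ell)$. For $j\ge1$ and $t\le T$, we have $r_j\le\max_{[0,T]}|w-w^n|+C_n|m-j\ell|$.

Multiply (14) by

$$
\phi=e^{-Cm}\min\{1,(t-a_+m)^+\}\,\min\{1,(T-t)^+\},
$$

where $C$ is the constant in (14). Since $0\le Q\le a_+E$, we have $E\partial_m\phi+Q\partial_t\phi\le-C\phi E$. There are no boundary terms in time. Integrate between the two Lebesgue points, and use (10) and (13) as in Lemma 6, with constants that now depend on $\hat u$, $T$ and $M$:

$$
\int_0^T\phi(t,M)\,|v(t,M)-\hat v_J(t)|\,dt\le\eta+C_\eta\,\omega_n+C_{\eta,n}\sqrt\ell .
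$$

For small $\ell$, Lemma 2 gives $\dot{\hat v}_J\le\max\{A_0,4/(\nu M)\}$. Let $\ell\to0$, then $n\to\infty$, then $\eta\to0$. The same one-sided bound follows for $v(\cdot,m_1)$ on $t>a_+M$. As $M=m_1-m_0$ can be almost any positive number, we obtain

$$
\partial_tv(\cdot,m_1)\le\max\{A_0,4a_+/(\nu t)\}\quad\text{for almost every }m_1 .
$$

It remains to prove continuity. On compact subintervals of $t>0$, this bound controls the variation in time of $v$ and of $S(U)$, uniformly in $m$. The equation $\partial_mv=H-\partial_tS(U)$ then makes $m\mapsto v(\cdot,m)$ Lipschitz into $L^1_{\rm loc}(0,\infty)$.

The same equation gives $\partial_mv\ge-C$ locally in $t>0$. So $v(t,\cdot)$ has locally bounded variation, locally uniformly in $t$. Hence $t\mapsto S(U(t,\cdot))$ is locally Lipschitz into $L^1_{\rm loc}(\mathbb R)$. The same holds for $w$, and then for $v$ because $S_v\ge a_-$.

By continuity in $m$, the acceleration bound and the identity $\partial_tX=v$ extend from almost every label to every label. ∎

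## Appendix B. Proof of Lemma 1

Write $\mathcal R=[v_1,v_2]\times[w_1,w_2]$. On $\mathcal R$ we have $p(\rho_1)\le w-v\le p(\rho_2)$, so $\mathcal R\subset\mathcal K$. There $G$ has the sign of

$$
R=V(\rho)-v=(V+p)(\rho)-w .
$$

By (2) and (9), $R\le0$ on the sides $v=v_2$ and $w=w_2$, and $R\ge0$ on the other two sides.

Combining (6) with the balance law gives

$$
\partial_m(v-k)^\pm+\partial_t\big(S(v,w)-S(k,w)\big)^\pm\le\pm\mathbf 1_{\{\pm(v-k)>0\}}\,G(U)+C(v-k)^\pm .
$$

Let $k\downarrow v_2$ for the upper sign and $k\uparrow v_1$ for the lower sign. Comparing $U$ with its nearest point in $\mathcal R$ bounds each right-hand side by $C\operatorname{dist}(U,\mathcal R)$. The same bound holds for $\partial_t\operatorname{dist}(w,[w_1,w_2])$.

The function

$$
Z=\big(S(v,w)-S(v_2,w)\big)^++\big(S(v,w)-S(v_1,w)\big)^-+\operatorname{dist}(w,[w_1,w_2])
$$

is comparable to $\operatorname{dist}(U,\mathcal R)$. It satisfies $\partial_tZ+\partial_mZ_1\le CZ$, where $Z_1=\operatorname{dist}(v,[v_1,v_2])$ and $0\le Z_1\le Z/a_-$. For a platoon, $Z_1=0$ at $m=0$. In both cases, Gronwall's lemma applied to $\int Ze^{-|m|}\,dm$ gives $Z=0$. ∎

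## Appendix C. Proof of Lemma 3

By (10), $\hat v^\ell(\cdot,m)$ has locally bounded variation, uniformly in $m$ and $\ell$. It also satisfies the second bound in (11) with $|m-m'|+\ell$ in place of $|m-m'|$, where $\hat v^\ell(\cdot,0)=\hat u$.

Again by (10), $\hat v^\ell(t,\cdot)$ has uniformly bounded variation on $[0,M]$. By (7), $\|\partial_t\hat v^\ell\|_M\le C(1+M)$ for $\ell\le1$. The theorems of Helly and Arzelà–Ascoli give both convergences for $\hat v^\ell$, the continuity of $v$, its initial and boundary values, and (11).

Define $w$ by $\partial_tw=R(v,w)$ and $w(0)=w^0$. By (8), $\hat w^\ell\to w$ in $C([0,T];L^1(0,M))$.

Finally, (7) gives $\frac d{dt}S(\hat U_j)=(\hat v_{j-1}-\hat v_j)/\ell+H(\hat U_j)$. Therefore

$$
\frac{|\hat v_j-k|-|\hat v_{j-1}-k|}\ell+\frac d{dt}|S(\hat U_j)-S(k,\hat w_j)|\le\operatorname{sgn}(\hat v_j-k)\big[H(\hat U_j)-S_w(k,\hat w_j)R(\hat U_j)\big].
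$$

For every $k$ such that $\{v=k\}$ is null, dominated convergence yields (6). ∎
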